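# Commutation and Domination for Adaptive Random-Scan MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive MCMC algorithms which choose at every step, by an arbitrary rule, among $k$ random-scan kernels. The kernels are built from local moves, each of which fails to commute with only $O(1/d)$ of the selection weight. We prove that all such algorithms are dominated by a single non-adaptive one. For fixed $k$, the domination factor is at most $\exp(e^{O(\sqrt{\log d})})$ per sweep of $d$ steps. Neither Diminishing Adaptation, containment nor reversibility is assumed. We show that the order $\sqrt{\log d}$ cannot be improved, and we give applications to Gibbs, Metropolis-within-Gibbs and ensemble samplers.

## 1. Introduction.

An adaptive MCMC algorithm uses its own history to decide which kernel to apply next. Even if every kernel preserves the target $\pi$, the algorithm usually does not. It is natural to ask how far from $\pi$ this feedback can push it.

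Roberts and Rosenthal (2007) showed that adaptation independent of the chain preserves $\pi$, and that a simple accept/reject rule can push the chain almost arbitrarily far from $\pi$. They proved ergodicity under Diminishing Adaptation together with a bound on convergence times, now called containment. Other general convergence theorems also require the adaptation to become small or rare; see Haario et al. (2001), Andrieu and Moulines (2006), Fort et al. (2011) and Laitinen and Vihola (2024), and Łatuszyński et al. (2013) for Gibbs samplers.

Less is known about unrestricted rules. Craiu et al. (2015) prove tightness when an adversary acts only on a bounded set. Brown and Rosenthal (2024) give lower bounds on the error under a simultaneous growth condition. There is also a union bound, familiar in adaptive data analysis (Dwork et al., 2015): from stationarity, $n$ choices among $k$ kernels inflate probabilities by at most $k^n$. For a sampler which updates one of $d$ coordinates at a time, this is exponential in $d$ after a single sweep.

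We show that for samplers built from local moves the true cost is far smaller. Assume the locality condition (1) below, with constant $\Lambda$, and let

$$\Phi=(\log d)^{3/2}\exp\big(2\sqrt{\log k\,\log d}\,\big).$$

Note that $\Phi=d^{o(1)}$ whenever $k=d^{o(1)}$. If the moves preserve $\pi$ and $X_0\sim\pi$, then for every adaptation rule, every $n$ and every set $B$,

$$\mathbf P[X_n\in B]\;\le\;\exp\{40\,(1+\Lambda n/d)\,\Phi\}\;\pi(B).$$

The state space is arbitrary and no mixing is assumed. The bound follows from a domination theorem (Theorem 7), which compares adaptive with non-adaptive algorithms from any starting point.

The form of $\Phi$ is not an artefact of the proof. When $\Lambda=k$ and $d$ exceeds a fixed power of $k$, the logarithm of the worst inflation over two sweeps lies between $\exp(\frac13\sqrt{\log k\log d})$ and $\exp(3\sqrt{\log k\log d})$ (Theorem 13).

Domination does not give convergence in total variation, which can fail without Diminishing Adaptation. It does transfer tail bounds. For example, take a Gibbs sampler for a finite spin system of bounded degree, with a log-Sobolev inequality, $\min\pi\ge e^{-O(d)}$, and selection probabilities of order $1/d$. If $k=d^{o(1)}$, then under any adaptation, spatial averages have error $d^{-1/2+o(1)}$ at every time after $O(\log d)$ sweeps (Corollary 10).

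We give definitions in Section 2 and examine two extreme cases in Section 3. We then reduce the problem to combinatorics (Section 4), and prove the domination theorem (Section 5), some applications (Section 6) and the lower bound (Section 7). Section 8 discusses what remains open.

## 2. Preliminaries.

Let $(\mathcal X,\mathcal F)$ be a measurable space, and let $\{K_i\}_{i\in\mathcal I}$ be a finite family of Markov kernels on it, called *moves*. Let $\sim$ be a symmetric relation on $\mathcal I$, with $i\sim i$, such that $K_iK_j=K_jK_i$ unless $i\sim j$. If $i\sim j$ we say that $i$ and $j$ *conflict*.

Throughout, $d>k\ge2$ are integers and $\mathcal Y=\{1,\dots,k\}$. Each $a\in\mathcal Y$ has a probability vector $w^a$ on $\mathcal I$, and a random-scan kernel $P_a=\sum_i w^a_iK_i$. Put $w_i=\max_a w_i^a$. The *locality condition* is

$$\sum_i w_i\le\Lambda,\qquad \sum_{j:\,j\sim i}w_j\le\Lambda/d\quad\text{for all } i\in\mathcal I. \tag{1}$$

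Necessarily $\Lambda\ge1$. A *sweep* means $d$ steps. There are two main examples.

- *Graphical models.* The state has $d$ coordinates, indexed by a graph of maximum degree $\Delta$. Each move changes one coordinate, and reads only that coordinate and its neighbours. If the $w_i$ at each coordinate total at most $c/d$, then (1) holds with $\Lambda=c(\Delta+1)$.
- *Ensemble samplers* (e.g. Goodman and Weare, 2010). The state consists of $d$ walkers, and $P_a$ applies a move of type $a$ to a uniformly chosen ordered $s$-tuple of distinct walkers. Moves on disjoint tuples commute, so (1) holds with $\Lambda=ks^2$.

An *adaptive algorithm* is a process $(X_n,\Gamma_n)$ on $\mathcal X\times\mathcal Y$, adapted to some filtration $\{\mathcal G_n\}$, with

$$\mathbf P[X_{n+1}\in B\mid\mathcal G_n]=P_{\Gamma_n}(X_n,B),\qquad B\in\mathcal F.$$

Nothing else is assumed about $\Gamma_n$. Since it may be randomised, this includes algorithms which adapt continuous mixture weights over $P_1,\dots,P_k$.

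We compare with two kinds of non-adaptive algorithm. A *preset schedule* draws the whole sequence of kernels $P_a$ in advance, independently of the chain. A *preset scan* draws the whole sequence of moves $K_i$ in advance. If the moves preserve $\pi$, then so do both of these.

We shall use one elementary principle. Suppose $u_0,u_1,\dots$ are non-negative measurable functions with $P_au_{r-1}\le u_r$ for all $a$ and $r$. Then by induction, every adaptive algorithm satisfies

$$\mathbf E[u_0(X_{j+n})\mid\mathcal G_j]\le u_n(X_j). \tag{2}$$

The functions may also depend on a $\mathcal G_j$-measurable parameter.

## 3. Two Extreme Cases.

**Proposition 1.** *Suppose each $P_a$ preserves $\pi$, and $X_0\sim\pi$. Then $\mathbf P[X_n\in B]\le k^n\pi(B)$. If $P_1,\dots,P_k$ commute, then $\mathbf P[X_n\in B]\le(n+1)^{k-1}\pi(B)$.*

**Proof.** Apply (2) with $u_r=(P_1+\dots+P_k)^r\mathbf 1_B$, and then with $u_r=\sum_{t_1+\dots+t_k=r}P_1^{t_1}\cdots P_k^{t_k}\mathbf 1_B$. Integrate against $\pi$. ∎

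Without locality, exponential inflation really occurs, even for a Gibbs sampler whose target is within a constant factor of uniform. The next example is a periodic version of the staircase in Roberts and Rosenthal (2007, Example 22).

**Example 2.** Let $\mathcal X=\{0,1\}^d$ with $d\ge6$ even, and let $\epsilon=10^{-3}$. Let $T_1,T_2$ be the sums of the two halves of the coordinates, and let $R=T_1-T_2 \bmod 3$. Let $\pi$ be proportional to $\epsilon$ on $\{R=2\}$ and to $1$ elsewhere. The kernel $P_a$ makes a Gibbs update at a uniform site of half $a$ with probability $1-\epsilon$, and otherwise at a uniform site of the other half. Use $P_1$ when $R=0$, and $P_2$ otherwise.

Let $B=\{\max(T_1,T_2)\ge3d/8\}$. By Hoeffding's inequality, $\pi(B)\le2\epsilon^{-1}e^{-d/16}$.

The chain enters $\{R=2\}$ with probability at most $2\epsilon$ and leaves it with probability at least $1/2$. So it is there at time $j$ with probability $q_j\le4\epsilon+2^{-j}$. When $R\ne2$, the sum $T_1+T_2$ decreases with probability at most $2\epsilon$, and outside $B$ it increases with probability at least $1/9$. Hence, if $\mathbf P[X_j\in B]\le1/2$, its expected increment at time $j$ is at least

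$$\tfrac19(\tfrac12-q_j)-2\epsilon-q_j\;\ge\;0.049-\tfrac{10}{9}\,2^{-j}.$$

Over $30d$ steps these increments would total more than $d$, which is impossible. So $\mathbf P[X_j\in B]>1/2$ for some $j\le30d$. ∎

Condition (1) lies between these extremes. The $P_a$ do not commute, and typically a positive fraction of the moves in a sweep conflict with other moves in the same sweep.

## 4. Reduction to Traces.

Call two words over $\mathcal I$ equivalent if one is obtained from the other by swapping adjacent non-conflicting letters. The equivalence classes are called *traces*, or heaps (Cartier and Foata, 1969; Viennot, 1986). They form a monoid under concatenation. A trace $H=i_1\cdots i_n$ has a length $|H|=n$, and a well-defined kernel $K_H=K_{i_1}\cdots K_{i_n}$.

We treat real functions on traces as formal series, with product $(FG)(H)=\sum_{H'H''=H}F(H')G(H'')$. Inequalities between series are coefficientwise. Let $L_a$ and $L$ be the series supported on single letters, with $L_a(i)=w_i^a$ and $L(i)=w_i$. Thus $L_{a_1}\cdots L_{a_n}$ is the law of the trace of the moves made by $P_{a_1},\dots,P_{a_n}$.

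Define $V$ by recursion on length, and then define $S_n$:

$$V(\emptyset)=1,\qquad V(H)=\max_a\,(L_aV)(H)\ \ \text{for }H\neq\emptyset,\qquad S_n=\sum_{|H|=n}V(H).$$

In words, $V(H)$ is the best chance of producing $H$ for a rule which aims at $H$. The sum $S_n$ is a feedback analogue of the maximised-likelihood sum of Shtarkov (1987).

**Lemma 3.** *For every adaptive algorithm and every measurable $f\ge0$,*

$$\mathbf E[f(X_{j+n})\mid\mathcal G_j]\le\sum_{|H|=n}V(H)\,K_Hf(X_j).$$

**Proof.** Let $u_r=\sum_{|H|=r}V(H)K_Hf$. Then $P_au_{r-1}=\sum_{|H|=r}(L_aV)(H)K_Hf\le u_r$, so (2) applies. ∎

For a word $\omega\in\mathcal Y^N$ and a number $t\ge0$, put

$$U_\omega=e^{L_{\omega_1}}\cdots e^{L_{\omega_N}},\qquad M_t=e^{tL}.$$

Since $L_a\le L$ and each $L_a$ has total mass one,

$$U_\omega\le M_N,\qquad M_t(H)=t^{|H|}M_1(H),\qquad\sum_{|H|=n}U_\omega(H)=N^n/n!. \tag{3}$$

Split the letters occurring in $H$ into connected components under $\sim$. The restrictions of $H$ to these sets of letters are the *components* of $H$. A trace with one component is *connected*.

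**Lemma 4.** *Suppose no letter of $H'$ conflicts with a letter of $H''$. Then factorisations of $H'H''$ into two traces correspond bijectively to pairs of such factorisations of $H'$ and $H''$. Moreover $U_\omega(H'H'')=U_\omega(H')U_\omega(H'')$, and likewise for $M_t$.*

**Proof.** The two sets of letters are disjoint and commute with each other. So the traces over their union form the direct product of the two trace monoids, which gives the first claim.

To compute the coefficient of $H'H''$, we may set all other letters to zero. Then $L_a=L_a'+L_a''$, where every $L_a'$ commutes with every $L_b''$. Hence $U_\omega=U'_\omega U''_\omega$. The same argument applies to $M_t$. ∎

Now fix an integer $m\ge1$. Call a component *small* if its length is at most $m$, and *large* otherwise. Write $H=H^\circ H^*$, where $H^\circ$ collects the small components and $H^*$ the large ones. For $\omega\in\mathcal Y^N$ define

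$$F_\omega(H)=U_\omega(H^\circ)\,M_N(H^*).$$

By (3) and Lemma 4, $F_\omega\ge U_\omega$. Over a short enough window, this enlargement adds little mass.

**Lemma 5.** *Assume (1). Let $\lambda\ge1$ and $\ell=\max\{1,\lfloor d^{m/(m+1)}/(e\Lambda\lambda)\rfloor\}$. Then for $1\le n\le\ell$ and $\omega\in\mathcal Y^N$,*

$$\sum_{|H|=n}\lambda^{|H^*|}F_\omega(H)\;\le\;e\,N^n/n!.$$

**Proof.** If $n=1$ there are no large components, and (3) gives the result. Otherwise $h:=e\Lambda\lambda n/d\le d^{-1/(m+1)}$.

Fix $H^*=G$ with $|G|=s$, and sum over $H^\circ$. By (3), the contribution is at most

$$\frac{N^{n-s}}{(n-s)!}\,(\lambda N)^sM_1(G)\;\le\;\frac{N^n}{n!}\,M_{\lambda n}(G).$$

By Lemma 4, the sum of $M_{\lambda n}(G)$ over all $G$ having only large components is at most $\exp(\sum_{s>m}c_s)$. Here $c_s$ is the sum of $M_{\lambda n}$ over connected traces of length $s$.

We bound $c_s$ by the tree estimate used in cluster expansions. It equals $(\lambda n)^s/s!$ times the sum of $w_{i_1}\cdots w_{i_s}$ over words whose trace is connected. For each such word there is a tree on the positions $1,\dots,s$ whose edges join conflicting letters. There are $s^{s-2}$ trees. For a given tree, summing out the leaves one at a time and using (1) gives at most $\Lambda(\Lambda/d)^{s-1}$. Since $s^s/s!\le e^s$, we get $c_s\le d\,h^s/s^2$. Hence $\sum_{s>m}c_s\le\sum_{s\ge2}s^{-2}\le1$. ∎

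## 5. The Domination Theorem.

In the commuting case of Proposition 1, a schedule mattered only through the number of uses of each kernel. Small components can detect more than these counts, but only boundedly many further statistics.

Let $x_1,\dots,x_k$ be non-commuting variables. The *signature* of $\omega\in\mathcal Y^N$, in the sense of Chen (1957), is the formal series

$$\mathrm{sig}(\omega)=e^{x_{\omega_1}}\cdots e^{x_{\omega_N}}.$$

Its terms of degree at most $m$ form the *$m$-signature*. We need three facts.

(i) Substituting $L_a$ for $x_a$ turns $\mathrm{sig}(\omega)$ into $U_\omega$. So the $m$-signature determines $U_\omega$ on traces of length at most $m$. By Lemma 4, for given $N$ it determines $F_\omega$.

(ii) If $\omega$ and $\omega'$ have different $m$-signatures, then so do $a\omega$ and $a\omega'$, because $e^{x_a}$ is invertible.

(iii) Each coefficient of degree $j$, multiplied by $j!$, is a sum of multinomial coefficients, and is an integer in $[0,N^j]$.

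Let $\Omega_N\subseteq\mathcal Y^N$ contain one word for each $m$-signature that occurs. By (iii),

$$|\Omega_N|\le\prod_{j=1}^m(N^j+1)^{k^j}\le(N+1)^{2mk^m}. \tag{4}$$

The key step is that the best feedback rule is dominated by a sum over these few words.

**Lemma 6.** *For every $N\ge0$ and every trace $H$,*

$$\binom N{|H|}\,V(H)\;\le\;\sum_{\omega\in\Omega_N}F_\omega(H).$$

**Proof.** We first claim that $e^{L_a}F_\omega\le F_{a\omega}$ for $\omega\in\mathcal Y^N$. By Lemma 4, each factorisation $H=GH'$ comes from factorisations $H^\circ=G_1H_1$ and $H^*=G_2H_2$, with $G=G_1G_2$ and $H'=H_1H_2$.

All components of $H_1$ are small. The components of $H_2$ may be small or large, but in either case their $F_\omega$-weight is at most their $M_N$-weight. Hence

$$e^{L_a}(G)\,F_\omega(H')\;\le\;\big[e^{L_a}(G_1)\,U_\omega(H_1)\big]\,\big[M_1(G_2)\,M_N(H_2)\big].$$

Summing over both factorisations gives $U_{a\omega}(H^\circ)M_{N+1}(H^*)=F_{a\omega}(H)$, as claimed.

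Let $W_N=\sum_{\omega\in\Omega_N}F_\omega$. By (i), (ii) and the claim, for every $a$,

$$W_{N+1}\;\ge\;\sum_{\omega\in\Omega_N}F_{a\omega}\;\ge\;e^{L_a}W_N\;\ge\;W_N+L_aW_N.$$

We now use induction on $N$. The lemma is clear if $N=0$ or $H=\emptyset$. If $|H|=n\ge1$, choose $a$ with $(L_aV)(H)=V(H)$. Then

$$W_{N+1}(H)\ge\binom NnV(H)+\binom N{n-1}(L_aV)(H)=\binom{N+1}nV(H).\qquad∎$$

**Theorem 7.** *Assume (1), and fix times $0<n_1<\dots<n_r=n$. Write $\mathbf X=(X_{n_1},\dots,X_{n_r})$, and define $\mathbf X'$ similarly for a comparison chain.*

*(a) There is a preset scan $X'$ such that, for every adaptive algorithm and every measurable $B\subseteq\mathcal X^r$,*

$$\mathbf P[\mathbf X\in B\mid\mathcal G_0]\;\le\;\exp\{40\,(r+\Lambda n/d)\,\Phi\}\;\mathbf P_{X_0}[\mathbf X'\in B].$$

*(b) Suppose also that $w_i^a\ge w_i/\rho$ for all $a$ and $i$, and let $p>1$. Then there is a preset schedule $X'$ such that, for every adaptive algorithm and every such $B$,*

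$$\mathbf P[\mathbf X\in B\mid\mathcal G_0]\;\le\;\exp\{40\,(r+\rho^p\Lambda n/d)\,\Phi\}\;\mathbf P_{X_0}[\mathbf X'\in B]^{1-1/p}.$$

*Here $\mathbf P_x$ refers to the comparison chain started at $x$. The scan and the schedule do not depend on the adaptation rule, the starting point, or $B$.*

**Proof.** Let $m=\lceil\sqrt{\log d/\log k}\,\rceil-1$, so that $m\ge1$. Take $\lambda=1$ in (a) and $\lambda=\rho^p$ in (b), and let $\ell$ be as in Lemma 5. Cut the time interval into $J$ windows of length at most $\ell$, with each $n_j$ an endpoint. We can do this with

$$J\le r+n/\ell\le r+2e\Lambda\lambda\,(n/d)\,d^{1/(m+1)}.$$

Put $\kappa=d^{\,6mk^m}$. Both $k^m$ and $d^{1/(m+1)}$ are at most $\exp(\sqrt{\log k\log d})$, and $6m\le7.3\sqrt{\log d}$. Therefore

$$J\log\kappa\le40\,(r+\lambda\Lambda n/d)\,\Phi. \tag{5}$$

Consider one window, of length $s\le\ell\le d$, and take $N=s^2$. Then $\binom Ns\ge N^s/(2\,s!)$, and (4) gives $2e|\Omega_N|\le\kappa$. By Lemma 6,

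$$V(H)\le2\,\frac{s!}{N^s}\sum_{\omega\in\Omega_N}F_\omega(H),\qquad|H|=s. \tag{6}$$

(a) Summing (6) and using Lemma 5 gives $S_s\le\kappa$. Independently in each window, let the scan draw a trace with law $V/S_s$ and make the moves of any word representing it. By Lemma 3, the conditional law of the adaptive chain at the end of a window is at most $\kappa$ times the transition kernel of this scan. Apply this to each window, starting from the last, and use (5).

(b) Independently in each window, draw $\omega$ uniformly from $\Omega_N$. Then draw $s$ independent uniform positions in $\{1,\dots,N\}$, sort them as $t_1\le\dots\le t_s$, and use the kernels $P_{\omega_{t_1}},\dots,P_{\omega_{t_s}}$. Expanding the exponentials in $U_\omega$ shows that the resulting trace has law

$$Q(H)=\frac{s!}{N^s|\Omega_N|}\sum_{\omega\in\Omega_N}U_\omega(H),\qquad |H|=s.$$

Since $L_a\ge L/\rho$, we have $U_\omega(H)\le F_\omega(H)\le\rho^{|H^*|}U_\omega(H)$. So (6) gives $V(H)\le Z(H)Q(H)$, where $Z(H)=2|\Omega_N|\rho^{|H^*|}$. By Lemma 5, $\|Z\|_{L^p(Q)}\le\kappa$.

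Let $Z_1,\dots,Z_J$ be the values of $Z$ in the successive windows of the comparison chain. They are independent. Applying Lemma 3 in each window, and then Hölder's inequality,

$$\mathbf P[\mathbf X\in B\mid\mathcal G_0]\le\mathbf E_{X_0}\big[Z_1\cdots Z_J\,\mathbf 1_B(\mathbf X')\big]\le\kappa^J\,\mathbf P_{X_0}[\mathbf X'\in B]^{1-1/p}.$$

Now use (5). ∎

**Remark.** Part (b) may be applied to just the last $n_0$ steps of a long run. Suppose every deterministic schedule of length $n_0$, from every starting point, ends in $B$ with probability at most $e^{-t}$. Then every adaptive algorithm satisfies

$$\mathbf P[X_n\in B]\le\exp\{40(1+\rho^2\Lambda n_0/d)\Phi-t/2\}\qquad\text{for all }n\ge n_0. \tag{7}$$

## 6. Applications.

Since preset scans preserve $\pi$, Theorem 7(a) immediately gives:

**Corollary 8.** *Assume (1), and suppose every move preserves $\pi$. If $\mathcal L(X_0)\le c\,\pi$, then for every adaptive algorithm and all $n$ and $B$,*

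$$\mathbf P[X_n\in B]\le c\,\exp\{40(1+\Lambda n/d)\Phi\}\,\pi(B).$$

This also limits how much adaptation can speed up a search. If $k$, $\Lambda$ and $c$ are fixed and $\pi(B)$ is exponentially small in $d$, then every rule needs at least $d^{1-o(1)}$ sweeps to reach $B$ with probability $1/2$. Proposition 1 rules out only a bounded number of sweeps.

For ensembles, we need no assumption on the target or on how well the moves mix.

**Corollary 9.** *Consider the ensemble sampler of Section 2. Suppose its moves preserve $\pi=\mu^{\otimes d}$, and $X_0\sim\pi$. Let $\Xi=40(1+ks^2n/d)\Phi$. Then under any adaptation, for measurable $g$ with values in $[0,1]$ and $t>0$,*

$$\frac1d\sum_{b=1}^d\|\mathcal L(X_n^{(b)})-\mu\|^2\le\frac{\Xi}{2d},\qquad\mathbf P\Big[\Big|\frac1d\sum_{b=1}^dg(X_n^{(b)})-\mu(g)\Big|\ge t\Big]\le2e^{\Xi-2dt^2},$$

*where $\|\cdot\|$ is total variation distance.*

**Proof.** By Corollary 8, the relative entropy of $\mathcal L(X_n)$ with respect to $\pi$ is at most $\Xi$. Since $\pi$ is a product, this bounds the sum of the marginal relative entropies. Pinsker's inequality gives the first claim. The second follows from Corollary 8 and Hoeffding's inequality. ∎

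Given a mixing assumption, we can allow any starting point and any run length.

**Corollary 10.** *Let $A\ge1$. Let $\pi$ be a Markov random field with finitely many states, on a graph with $d$ sites and maximum degree at most $A$, with $\min_x\pi(x)\ge e^{-Ad}$. Let $K_i$ be the Gibbs update at site $i$, and suppose $1/(Ad)\le w_i^a\le A/d$. Assume the log-Sobolev inequality*

$$\mathrm{Ent}_\pi(f^2)\le A\sum_i\pi\big((f-K_if)^2\big)\quad\text{for all } f. \tag{8}$$

*Then there is $C=C(A)$ such that every adaptive algorithm, from any starting point, satisfies the following for all $n\ge Cd\log d$:*

*(a) $\mathbf P[X_n\in B]\le e^{C\Phi\log d}\,\pi(B)^{1/2}$ for all $B$;*

*(b) $\mathbf P[|g(X_n)-\pi(g)|\ge t]\le2\exp\{C\Phi\log d-t^2/(2Ad)\}$ for all $t>0$, whenever changing one coordinate changes $g$ by at most $1$;*

*(c) $d^{-1}\sum_i\|\mathcal L(X_n^{(i)})-\pi_i\|\le C\sqrt{\Phi\,(\log d)/d}$, where $\pi_i$ is the $i$th marginal of $\pi$.*

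**Proof.** Condition (1) holds with $\Lambda=A(A+1)$, and we may take $\rho=A^2$. Deterministic schedules are handled by a standard argument (cf. Goel et al., 2006).

Let $f$ be a probability density with respect to $\pi$, and let $y=\log\pi(f^2)$. Jensen's inequality gives $\mathrm{Ent}_\pi(f^2)\ge y\,\pi(f^2)$. The $K_i$ are orthogonal projections in $L^2(\pi)$, so by (8),

$$\pi\big((P_af)^2\big)\le\pi(f^2)-\sum_iw_i^a\,\pi\big((f-K_if)^2\big)\le\Big(1-\frac y{A^2d}\Big)\pi(f^2).$$

Thus each step multiplies $y$ by at most $1-1/(A^2d)$. From a point mass, $y\le Ad$. So $y\le1$ after $n_1=\lceil A^2d\log(Ad)\rceil$ steps of any schedule.

By reversibility and the Cauchy–Schwarz inequality, any schedule of length $n_0=2n_1$ has transition density at most $e$ with respect to $\pi$. Now (7) gives (a).

For $g$ as in (b), inequality (8) gives $\mathrm{Ent}_\pi(e^{\theta g})\le\frac14Ad\,\theta^2\pi(e^{\theta g})$. Herbst's argument then gives $\pi(|g-\pi(g)|\ge t)\le2e^{-t^2/(Ad)}$, so (b) follows from (a).

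For (c), choose sets $B_i$ with $\mathbf P[X_n^{(i)}\in B_i]-\pi_i(B_i)$ equal to the $i$th total variation distance. Integrate (b) over $t$ with $g(x)=\sum_i\mathbf 1_{B_i}(x_i)$. ∎

The hypotheses on $\pi$ hold with $A$ independent of $d$ for, e.g., the Ising model with a fixed external field on graphs of bounded degree, strictly inside the tree-uniqueness region (Chen, Liu and Vigoda, 2021).

Since $k$ may grow with $d$, we can also treat a continuous proposal scale.

**Corollary 11.** *Let $\pi$ have a positive density on $\mathbf R^d$ which factorises over the cliques of a graph of maximum degree $\Delta$. At each step, choose $\sigma\in[\sigma_0,\sigma_1]$ by an arbitrary adaptive rule, where $0<\sigma_0<\sigma_1$. Then update a uniformly chosen coordinate by a Metropolis step with $N(0,\sigma^2)$ increment. There is $C=C(\Delta,\sigma_1/\sigma_0)$ such that, if $d\ge C$ and $X_0\sim\pi$, then*

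$$\mathbf P[X_n\in B]\le\exp\Big\{(1+n/d)\,e^{C\sqrt{\log d\,\log\log d}}\Big\}\,\pi(B).$$

**Proof.** Let $q_j$ be the probability density proportional to $\xi^{2j}e^{-\xi^2/2\sigma_0^2}$, and let $\beta=1-\sigma_0^2/\sigma_1^2$. Expanding the exponential shows that the $N(0,\sigma^2)$ density is the mixture $\sum_{j\ge0}c_jq_j$, with

$$c_j=\frac{\sigma_0}\sigma\binom{2j}j4^{-j}\Big(1-\frac{\sigma_0^2}{\sigma^2}\Big)^j\le\beta^j.$$

Choose $k=O(\log d)$ with $\beta^{k-1}/(1-\beta)\le1/d$, and let $q_*$ be the density proportional to $\sum_{j\ge k-1}\beta^jq_j$. Then every allowed proposal density is bounded by a non-negative combination of $q_0,\dots,q_{k-2},q_*$ with total weight at most $1+1/d$.

A Metropolis kernel with symmetric proposal density $q$ is the integral against $q$ of an accept/reject kernel which does not depend on $q$. So the same bound holds for the corresponding $k$ random-scan kernels. These satisfy (1) with $\Lambda=k(\Delta+1)$. Hence (2), Lemma 3 and Corollary 8 hold with an extra factor $(1+1/d)^n$, which gives the result. ∎

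## 7. Sharpness.

In view of Proposition 1, one might expect the true inflation per sweep to be polynomial in $d$. We now show that it is not. The reason is that fairly short words already have very many different signatures. We use the doubling words of Mal'cev (1953).

**Lemma 12.** *Let $m\ge2$. For some $N\le(2k)^m/m$, there are at least $2^{k^m/(2m)}$ words in $\mathcal Y^N$ with different $m$-signatures.*

**Proof.** Call two words $u,v$ of length $2^j-1$ a *pair of order $j$* if $D=\mathrm{sig}(u)-\mathrm{sig}(v)$ has no terms of degree less than $j$. Write $D_j$ for its part of degree $j$. Let $\mathcal D_j$ be the span of the $D_j$ over all such pairs. Single letters show that $x_a-x_b\in\mathcal D_1$.

Given a pair of order $j$ and a letter $c$,

$$\mathrm{sig}(ucv)-\mathrm{sig}(vcu)=D\,e^{x_c}\,\mathrm{sig}(v)-\mathrm{sig}(v)\,e^{x_c}D.$$

So $(ucv,vcu)$ is a pair of order $j+1$. Its part of degree $j+1$ is the commutator $[D_j,x_c+y]$, where $y$ is the linear part of $\mathrm{sig}(v)$. As $y$ has non-negative coefficients, the $k$ forms $x_c+y$ span all linear forms. Hence $[\mathcal D_j,x_c]\subseteq\mathcal D_{j+1}$ for every $c$.

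Since $[x_a-x_b,x_b]=[x_a,x_b]$, it follows that $\mathcal D_m$ contains every bracket $[\cdots[[x_{a_1},x_{a_2}],x_{a_3}],\dots,x_{a_m}]$. These span the degree-$m$ part of the free Lie algebra. By Witt's formula (see Reutenauer, 1993), its dimension $h$ is $1/m$ times the number of words in $\mathcal Y^m$ which are not powers of shorter words. At most $\sum_{1\le j\le m/2}k^j\le k^m/2$ words are such powers. So $k^m/(2m)\le h\le k^m/m$.

Choose $h$ pairs of order $m$ whose parts $D_m$ are linearly independent. Concatenate one word from each pair, in a fixed order. Replacing $v$ by $u$ in one place adds the corresponding $D_m$ to the $m$-signature. So the $2^h$ concatenations have different $m$-signatures, and their length is $h(2^m-1)$. ∎

**Theorem 13.** *There is an absolute constant $C_0$ such that the following holds for all $k\ge2$ and $d\ge k^{C_0}$. There are a product distribution $\pi$ on a finite set $\mathcal Z^d$, and $\pi$-reversible single-coordinate moves satisfying (1) with $\Lambda=k$, such that each $P_a$ is irreducible and aperiodic, and some adaptive algorithm with $X_0\sim\pi$ has, for some state $o$,*

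$$\log\frac{\mathbf P[X_{2d}=o]}{\pi(o)}\;\ge\;\exp\Big(\tfrac13\sqrt{\log k\,\log d}\Big).$$

*Conversely, whenever $\pi$-preserving moves satisfy (1) with $\Lambda=k$ and $X_0\sim\pi$, we have $\mathbf P[X_{2d}\in B]\le\exp\big(e^{3\sqrt{\log k\log d}}\big)\,\pi(B)$ for all $B$.*

**Proof.** The converse follows from Corollary 8, since $40(1+2k)\Phi\le e^{3\sqrt{\log k\log d}}$ when $C_0$ is large.

*The sampler.* Let $n=2d$ and $\epsilon=1/(2n)$. Let $\mathcal Z$ be the set of words over $\mathcal Y$ of length at most $n$. Let $\mu(z)\propto((1-\epsilon)/\epsilon)^{|z|}$ and $\pi=\mu^{\otimes d}$.

For $1\le b\le d$ and $c\in\mathcal Y$, the move $(b,c)$ acts on the word $z$ in coordinate $b$. If $|z|<n$, it prepends $c$ with probability $1-\epsilon$. If $z$ begins with $c$, it deletes that letter with probability $\epsilon$. With the remaining probability it does nothing. This move is $\pi$-reversible.

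Declare two moves to conflict when they act on the same coordinate, and put

$$w^a_{(b,c)}=\frac{1+k\,\mathbf 1\{c=a\}}{2kd}.$$

Then (1) holds with $\Lambda=k$. Each $P_a$ is irreducible. It is aperiodic because it can hold at the state $o$ in which all words are empty.

A trace is now just a $d$-tuple of words, so every state can be read as a trace. At a state $H\ne o$, let the algorithm choose an $a$ which maximises $(L_aV)(H)$. By induction, it reaches $o$ in exactly $|H|$ steps with probability at least $\epsilon^{|H|}V(H)$. Hence

$$\mathbf P[X_n=o]\ge\sum_{|H|=n}\pi(H)\,\epsilon^nV(H)=(1-\epsilon)^nS_n\,\pi(o)\ge\tfrac12S_n\,\pi(o). \tag{9}$$

*A lower bound on $S_n$.* Let $m=\lfloor\frac12\sqrt{\log d/\log k}\rfloor-1$, which is large when $C_0$ is. Let $\Omega\subseteq\mathcal Y^N$ be the set of words from Lemma 12.

For $\omega\in\Omega$, draw a Poisson($d$) number of independent uniform positions in $\{1,\dots,N\}$, and sort them. For each position $t$ in turn, draw a move from $w^{\omega_t}$. By Poisson splitting, the resulting trace consists of $d$ independent words. Their common law $p_\omega$ is given by the coefficients of

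$$e^{-1}\,e^{y_{\omega_1}}\cdots e^{y_{\omega_N}},\qquad y_a=\frac{kx_a+\sum_cx_c}{2kN}.$$

The linear substitution $x_a\mapsto y_a$ is invertible. So for distinct $\omega,\omega'\in\Omega$, the laws $p_\omega$ and $p_{\omega'}$ differ on some word of length $j\le m$. The probabilities of such a word are integer multiples of $e^{-1}/(j!\,(2kN)^j)$. Since $N\le(2k)^m/m$ and $m!\le m^m$,

$$\|p_\omega-p_{\omega'}\|_{\ell^2}\ge\delta:=e^{-1}(2k)^{-m(m+1)}.$$

Let $\hat p$ be the empirical distribution of the $d$ words. Let $\mathcal A_\omega$ be the set of traces of length at most $2d$ with $\|\hat p-p_\omega\|_{\ell^2}<\delta/2$. These sets are disjoint.

Under the experiment for $\omega$, we have $\mathbf E\|\hat p-p_\omega\|^2_{\ell^2}\le1/d$. Also $d\ge k^{4(m+1)^2}\ge16/\delta^2$. So by the Markov and Chebyshev inequalities, $\mathcal A_\omega$ has probability at least $1-\frac14-\frac1d\ge\frac12$.

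Given that $j$ moves are drawn, the law of the trace is a mixture of series $L_{a_1}\cdots L_{a_j}$. Each of these is at most $V$. Moreover $S_j$ is non-decreasing in $j$, because $V\ge L_aV$. Summing over the disjoint sets $\mathcal A_\omega$ gives

$$\frac{|\Omega|}2\le\sum_{j\le2d}\frac{e^{-d}d^j}{j!}\,S_j\le S_{2d}.$$

Together with (9), this shows that for $m$ larger than an absolute constant,

$$\log\frac{\mathbf P[X_{2d}=o]}{\pi(o)}\ge\Big(\frac{k^m}{2m}-2\Big)\log2\ge k^{2(m+2)/3}.$$

Since $m+2\ge\frac12\sqrt{\log d/\log k}$, the result follows. ∎

**Remark.** A rate of the form $\exp(c\sqrt{\log n})$ also appears in the lower bound of Dudík and Schulman (2003) for reconstructing a word from its subsequence counts. Those counts are close relatives of the signature.

## 8. Discussion.

An algorithm which adapts at every step makes $d$ decisions in each sweep, and Example 2 shows that it can sometimes profit from a positive fraction of them. Under the locality condition, with $k$ and $\Lambda$ fixed, Theorem 7 shows that all these decisions together are worth only $d^{o(1)}$ bits. So, when the selection probabilities are comparable, a failure probability of $\exp(-d^{\,\epsilon})$ established for all deterministic schedules remains negligible under any adaptation lasting $d^{o(1)}$ sweeps.

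There are three limitations. The comparison is one-sided, so it does not prevent a few coordinates from being badly biased. Without a mixing assumption, the exponent grows linearly in the number of sweeps. And the moves must commute exactly, so samplers which update all coordinates at once are not covered.

The lower bound concerns a very rare event, and its coordinate space grows with $d$. It does not show that the error bounds in Corollaries 9 and 10 are optimal. This leaves a natural question.

**Open Problem 14.** *For Gibbs samplers with $k$, $\Lambda$, the degree of the graph, and the number of states per site all fixed, can $\Phi$ in Corollary 8 be replaced by a constant multiple of a power of $\log d$?*
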